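\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\KL{{\rm KL}}
\def\tr{{\rm tr}}
\def\cx{\le_{\rm cx}}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}
\allowdisplaybreaks

\title{\Large\bf Inference after Arbitrary Outcome-Blind Selection\\ in Propensity Score Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In propensity score analysis, the population to be studied is often chosen after inspecting the treatment assignments but not the outcomes. Ordinary inverse-probability weighting can then be inconsistent, and conditioning on the assignments helps only if the outcomes are modeled. We show that no outcome model is needed. Suppose that the assignments are independent with known propensity scores and that the selection rule is a known, but otherwise arbitrary, function of them. We prove that the total effect on the selected subgroup has an unbiased weighting estimator whose error is dominated in convex order by a sum of independent variables. The variance of this sum is the usual conservative variance for the whole-sample total without selection. For bounded outcomes and under overlap, this gives marginal 95\% intervals with asymptotic critical value $2.34$, however many subgroups are candidates. Under these conditions we also determine three worst-case rates for average effects, up to constants. The mean squared error is $1/n+1/R$ if the rule can be evaluated only $R$ times, and $\min\{1,\log(n/m)/m\}$ for a selected subgroup of size $m\le n/2$. The interval length is $n^{-1/2}+k/n$ if coverage must hold given a selection event of probability $\exp(-k)$. The asymptotic intervals extend to an unknown logistic propensity score with ${\rm o}(n^{1/2}/\log n)$ parameters.
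\end{abstract}

\section{Introduction}
\label{sec1}
Confidence intervals are usually derived for a target fixed in advance, and they can fail badly when the data have also chosen the target. Each general remedy has a price. Simultaneous inference (\citealt{Berk13}) gives intervals that widen with the number of candidate targets. Inference through algorithmic stability (\citealt{ZJ23}) adds noise to the selection. Inference conditional on the selection event (\citealt{Lee16}; see \citealt{NPW26} for a review) needs an exact or approximate model for the statistics that drive the selection. The conditional approach was carried over to the selection of effect modifiers by \cite{ZSE22}, \cite{NUT21} and \cite{BDP24}.

Propensity score analysis also has a selection step of its own. Before opening the outcomes, the analyst fits propensity models, trims, matches, checks balance, and starts again if dissatisfied. These steps change the population about which conclusions are drawn. \cite{Rub08} argued that they preserve objectivity because they are blind to the outcomes, whereas \cite{Fis20} showed that a blinded analyst can still produce a large bias. To make the issue concrete, let $T_1,\ldots,T_n$ be independent binary assignments with propensity scores $e_i$, let $y_i^{(1)}$ and $y_i^{(0)}$ be the potential outcomes, and let $Y_i=y_i^{(T_i)}$. A rule $\bm a(\bm T)\in\{0,1\}^n$ marks the units that are kept. The total effect on these units and its inverse-probability-weighted estimator are
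\begin{align*}
\theta=\sum_{i=1}^n a_i(\bm T)(y_i^{(1)}-y_i^{(0)})
\quad\text{and}\quad
\sum_{i=1}^n a_i(\bm T)W_iY_i,
\qquad W_i\equiv\frac{T_i}{e_i}-\frac{1-T_i}{1-e_i}.
\end{align*}
The rule uses the very assignments whose randomness justifies the weights. As a result, the error can be of order $n$ instead of $n^{1/2}$.

The work of \cite{NUT21} brings this difficulty into focus. They condition on all the assignments, after which anything computed from them is a constant. They also wish to avoid modeling the outcomes. The two aims conflict, because conditioning uses up the randomization (\citealt{RR97}), and their intervals have to be recentered by a consistent local-averaging estimate of the regression functions. We ask whether the assignments can be used freely with no such estimate at all.

The answer is yes, provided that the rule is known, meaning that we can say what it would have selected under any other assignment. We prove that for every rule $\bm a$ there is a second rule $\bm\omega(\bm T)\in[0,1]^n$ such that $\hat\theta=\sum_i\omega_i(\bm T)W_iY_i$ satisfies
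\begin{align}
\E(\hat\theta-\theta)=0,\qquad
\E(\hat\theta-\theta)^2\le V\equiv\sum_{i=1}^n\bigg\{\frac{(y_i^{(1)})^2}{e_i}+\frac{(y_i^{(0)})^2}{1-e_i}\bigg\}
\label{intro}
\end{align}
for all potential outcomes and every $n$. Here $V$ is the usual conservative variance for the whole-sample total when nothing is selected. No condition is placed on the stability of the rule or on the number of its values, which may be $2^n$. The bound extends to all convex losses. For unbiased estimation with bounded outcomes it is exactly minimax, so that no selected subgroup total is harder to estimate than the whole-sample total. The result concerns selection through the assignments. It does not cover a Lasso applied to the outcomes, and it is false for general rules that use the outcomes.

Earlier results on targets that depend on the assignments either treat particular rules or restrict the outcomes. \cite{Rob88} and \cite{SS21} consider the treated units, the controls and their mixtures. \cite{Cru09} and \cite{YD18} consider trimming under regularity conditions. \cite{AK21} condition on the assignments and assume a known convex class of regression functions. The closest work is that of \cite{CVV20}, who allow a sample and a target set to have any known joint distribution. They compute weights whose worst-case error is within a factor $\pi/2$ of the best weights, and they ask which properties of the distribution make that error small. Our results show that independent sampling, with probabilities bounded away from zero, is enough for every large target set, however it depends on the sample.

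Section \ref{sec2} introduces the model and the notions of coverage. Section \ref{sec3} proves a comparison inequality and derives from it the main theorem and the confidence intervals. The proof there is an existence argument. Section \ref{sec4} therefore gives a semidefinite program that nearly attains the variance bound by rerunning the rule on simulated assignments, and shows that the number of reruns is optimal in order. Section \ref{sec5} treats small subgroups, conditional coverage and unknown propensity scores, and Section \ref{sec6} concludes.

\section{Preparation}
\label{sec2}
\subsection{Causal inference model}
\label{sec2_1}
Unit $i\in\{1,\ldots,n\}$ has covariates $\bm x_i\in\mathbb R^p$ and potential outcomes $\bm y_i=(y_i^{(1)},y_i^{(0)})'$. We regard these as fixed and write $\bm y=(\bm y_1',\ldots,\bm y_n')'$. The assignments $T_i\in\{0,1\}$ are independent with $\P(T_i=1)=e_i\in(0,1)$, and we observe $\bm T$ and $Y_i=y_i^{(T_i)}$. This is what remains of an independent sample with strongly ignorable assignment after conditioning on covariates and potential outcomes. We write $e_i^{(1)}=e_i$ and $e_i^{(0)}=1-e_i$. The propensity scores are known until Section \ref{sec5_3}.

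A \emph{rule} is a known map $\bm a:\{0,1\}^n\to\mathbb R^n$, and its target is
\begin{align*}
\theta=\sum_{i=1}^n a_i(\bm T)(y_i^{(1)}-y_i^{(0)}).
\end{align*}
A rule may depend in any way on the covariates, on prior knowledge, and on an independent random seed, which we condition on. Matched samples, trimmed samples and estimated overlap weights give rules with values in $[0,1]^n$. An interval for $\theta$ is then turned into one for the average effect by dividing by the observed number $\sum_ia_i(\bm T)$. A coefficient in the linear projection of the effects on a set $\hat M(\bm T)$ of covariates corresponds to a row of $(\bm X_{\hat M}'\bm X_{\hat M})^{-1}\bm X_{\hat M}'$, which is a rule with entries of both signs.

For the constant rule $\bm a=\bm 1$, the estimator $\sum_iW_iY_i$ has variance $V-\sum_i(y_i^{(1)}-y_i^{(0)})^2$. The second term is not identifiable, and it is standard to use the upper bound $V$ together with its unbiased estimator
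\begin{align*}
\hat V=\sum_{i=1}^nW_i^2Y_i^2 .
\end{align*}
Where stated, we assume bounded outcomes and overlap, that is,
\begin{align}
|y_i^{(h)}|\le L,\qquad \eta\le e_i\le1-\eta\qquad(1\le i\le n,\ h\in\{0,1\})
\label{bdd}
\end{align}
for constants $L$ and $\eta>0$. In asymptotic statements, the rule, the outcomes and the propensity scores may all change with $n$.

\subsection{Selective inference}
\label{sec2_2}
An interval $C$ has \emph{marginal} coverage if $\P(\theta\in C)\ge1-\alpha$, where both $\theta$ and $C$ are random. It has \emph{conditional} coverage if this remains true given the selection. Simultaneous inference provides marginal coverage, while \cite{Lee16} provide conditional coverage. Coverage is marginal in this paper except in Section \ref{sec5_2}.

In the model of \cite{NUT21}, the outcome under treatment $h$ is $\mu^{(h)}(\bm x_i)+f(\bm x_i)$ plus Gaussian noise. Given the assignments, a weighted sum of outcomes is then Gaussian. Its mean differs from their target by the error $\hat\theta-\theta$ studied here, evaluated at $y_i^{(h)}=\mu^{(h)}(\bm x_i)+f(\bm x_i)$. This is the term that they estimate nonparametrically. We will control it through the choice of weights alone.

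Three examples with $e_i=1/2$ indicate the obstacles. Let $\sigma_i=2T_i-1$ and $\chi=\prod_j\sigma_j$. First, let $y_i^{(1)}=y_i^{(0)}=x_i\in\{-1,1\}$ and $a_i=(1+\sigma_ix_i)/2$. Then $\theta=0$, but the ordinary weighted estimator has mean $n$. Second, removing the bias is not enough. If $a_i=(1+\sigma_i\chi)/2$, the selection of a unit does not depend on its own assignment, so the ordinary estimator is unbiased. Yet its error is $\sum_i\sigma_i+n\chi$ when all outcomes equal $1$. Third, blindness cannot be dropped. Suppose that we select the treated units with $Y_i=1$, and that the $y_i^{(1)}$ are independent uniform signs. The data have the same distribution for $y_i^{(0)}=y_i^{(1)}$ as for $y_i^{(0)}=-y_i^{(1)}$, while $\theta$ is $0$ in one case and about $n/2$ in the other.

We will use two elementary tools. The first is the minimax theorem: if $F_1,\ldots,F_l$ are real convex functions on a convex set, then $\inf\max_jF_j=\max_{\bm\pi}\inf\sum_j\pi_jF_j$, where $\bm\pi$ ranges over probability vectors. The second is the convex order. We write $\bm Z\cx\bm Z^*$ if $\E\Psi(\bm Z)\le\E\Psi(\bm Z^*)$ for every real convex function $\Psi$. For positive $p_1,p_0$ with $p_1+p_0\le1$, let $W(p_1,p_0)$ take the values $1/p_1$, $-1/p_0$ and $0$ with probabilities $p_1$, $p_0$ and $1-p_1-p_0$. Thus $W_i$ is distributed as $W(e_i,1-e_i)$. For a real random variable $Z$,
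\begin{align}
\E Z=0,\quad \E Z_+\le1,\quad -1/p_0\le Z\le1/p_1\qquad\Longrightarrow\qquad Z\cx W(p_1,p_0).
\label{three}
\end{align}
Indeed, after subtracting a supporting line we may assume that $\Psi\ge0=\Psi(0)$. Then $\Psi(Z)\le Z_+p_1\Psi(1/p_1)+Z_-p_0\Psi(-1/p_0)$, and it remains to take expectations.

\section{Main result}
\label{sec3}
We first describe a class of estimators. In addition to $\bm a=\bm a(\bm T)$, choose a vector $\bm b=\bm b(\bm T)$ and put
\begin{align}
\hat\theta=\sum_{i=1}^n\omega_iW_iY_i,\qquad \omega_i=e_i^{(T_i)}a_i+(1-e_i^{(T_i)})b_i .
\label{est}
\end{align}
The choice $\bm b=\bm a$ gives the ordinary estimator. Direct subtraction shows that $\hat\theta-\theta=\sum_i\bm v_i'\bm y_i$, where
\begin{align}
\bm v_i=\bigg(\frac{1-e_i}{e_i}b_i,\ a_i\bigg)'\ \text{ if }T_i=1,\qquad
\bm v_i=-\bigg(a_i,\ \frac{e_i}{1-e_i}b_i\bigg)'\ \text{ if }T_i=0.
\label{vdef}
\end{align}
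The rule fixes the coefficient of each missing outcome, and we control the coefficient of each observed one. Our task is to use this freedom so that $\bm v=(\bm v_1',\ldots,\bm v_n')'$ is no more dispersed than a vector with independent blocks. We view it as a game in which an opponent sees $\bm T$ and chooses $\bm a$, after which we choose $\bm b$.

We analyze the game in the generality needed later. Let $\bm T$ have any distribution on $\{0,1\}^n$, and let $A$ be a compact interval. For each $i$, let $\bm v_i=\bm v_i(\bm T_{\le i},a_i,b_i)\in\mathbb R^d$ and $g_i=g_i(\bm T_{\le i},a_i,b_i)\in\mathbb R$ be continuous in $(a_i,b_i)\in A^2$, with $\bm v_i$ affine and $g_i$ convex in $b_i$. The costs $g_i$ will be zero except in Section \ref{sec5_1}. Let $\bm\zeta_1,\ldots,\bm\zeta_n$ be bounded random vectors, independent of each other and of $\bm T$. Suppose that for every $i$, every history $\bm t_{<i}$ of positive probability and every convex $\Psi:\mathbb R^d\to\mathbb R$,
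\begin{align}
\E\Big[\max_{a_i\in A}\min_{b_i\in A}\{\Psi(\bm v_i)+g_i\}\ \Big|\ \bm T_{<i}=\bm t_{<i}\Big]\le\E\Psi(\bm\zeta_i).
\label{one}
\end{align}
We claim that for every convex $\Phi:\mathbb R^{dn}\to\mathbb R$,
\begin{align}
\E\Big[\max_{\bm a\in A^n}\min_{\bm b\in A^n}\Big\{\Phi(\bm v_1,\ldots,\bm v_n)+\sum_{i=1}^ng_i\Big\}\Big]\le\E\Phi(\bm\zeta_1,\ldots,\bm\zeta_n).
\label{all}
\end{align}

The proof is by induction, the case $n=1$ being \eqref{one}. For $\bm z\in\mathbb R^d$, define
\begin{align*}
\Psi_{\bm T_{<n}}(\bm z)=\max_{\bm a_{<n}}\min_{\bm b_{<n}}\Big\{\Phi(\bm v_1,\ldots,\bm v_{n-1},\bm z)+\sum_{i<n}g_i\Big\}.
\end{align*}
The expression in braces is jointly convex in $(\bm b_{<n},\bm z)$. Minimization over $\bm b_{<n}$ and maximization over $\bm a_{<n}$ both preserve convexity in $\bm z$. Hence $\Psi_{\bm T_{<n}}$ is a finite convex function, and it does not involve $T_n$. Since $\max_{\bm a_{<n}}\min_{b_n}\le\min_{b_n}\max_{\bm a_{<n}}$, the random variable on the left of \eqref{all} is at most
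\begin{align*}
\max_{a_n}\min_{b_n}\{\Psi_{\bm T_{<n}}(\bm v_n)+g_n\}.
\end{align*}
By \eqref{one}, its expectation is at most $\E\Psi_{\bm T_{<n}}(\bm\zeta_n)$. We now condition on $\bm\zeta_n=\bm z$ and apply the induction hypothesis to $\Phi(\cdot,\bm z)$. This proves \eqref{all}.

The reply $\bm b$ in \eqref{all} depends on $\Phi$, and hence on the unknown outcomes. To remove this dependence, let $g_i=0$ and fix a rule $\bm a(\cdot)$. The maps $\bm b:\{0,1\}^n\to A^n$ form a compact convex set, on which
\begin{align*}
F_\Phi(\bm b)=\E\Phi(\bm v)-\E\Phi(\bm\zeta)
\end{align*}
is convex and continuous. Minimizing separately at each value of $\bm T$, we see from \eqref{all} that $\min F_\Phi\le0$. A mixture of convex functions is convex, so for any $\Phi_1,\ldots,\Phi_l$ the minimax theorem gives
\begin{align*}
\min_{\bm b}\max_jF_{\Phi_j}(\bm b)=\max_{\bm\pi}\min_{\bm b}F_{\sum_j\pi_j\Phi_j}(\bm b)\le0 .
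\end{align*}
Thus any finitely many of the compact sets $\{F_\Phi\le0\}$ have a common point, and therefore all of them do. We have proved the following.

\begin{lemma}
\label{lem}
In the setting above, \eqref{one} implies \eqref{all}. If moreover all $g_i$ are zero, then for every map $\bm a:\{0,1\}^n\to A^n$ there is a map $\bm b:\{0,1\}^n\to A^n$ for which $\bm v\cx\bm\zeta$.
\end{lemma}
\noindent
Replacing one coordinate at a time is familiar from the proof of the contraction principle (\citealt{LT91}, Theorem 4.12). The lemma can also be regarded as a convex relative of the reverse Sauer inequality (\citealt{BR95}).

We now verify \eqref{one} for the vectors in \eqref{vdef}, with $A=[0,1]$ and $g_i=0$. Let $\bm u_1=(1,0)'$ and $\bm u_0=(0,1)'$. Given $\Psi$, let $a^{[t]}$ be a maximizer in \eqref{one} when $T_i=t$. We reply with $b_i=a^{[1-t]}$, the weight that the opponent would have chosen under the other assignment. For both values of $T_i$, \eqref{vdef} then becomes
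\begin{align}
\bm v_i=(1-e_i)\,a^{[0]}W_i\bm u_1+e_i\,a^{[1]}W_i\bm u_0 .
\label{reply}
\end{align}
By \eqref{three}, $aW_i\cx W_i$ for $a\in[0,1]$. Convexity therefore gives
\begin{align*}
\E\Psi(\bm v_i)\le(1-e_i)\E\Psi(a^{[0]}W_i\bm u_1)+e_i\E\Psi(a^{[1]}W_i\bm u_0)\le\E\Psi(\bm\zeta_i),
\end{align*}
where
\begin{align}
\bm\zeta_i=W_i^*\bm u_{J_i},\qquad W_i^*\sim W(e_i,1-e_i),\qquad \P(J_i=1)=1-\P(J_i=0)=1-e_i,
\label{zeta}
\end{align}
and all the $W_i^*$ and $J_i$ are independent. The variable $\bm\zeta'\bm y=\sum_iW_i^*y_i^{(J_i)}$ has mean zero. Its variance is exactly $V$, because $\E(W_i^*)^2=1/\{e_i(1-e_i)\}$.

For $A=[-1,1]$, put $\underline e_i=\min(e_i,1-e_i)$. Then \eqref{three} gives $aW_i\cx W(\underline e_i,\underline e_i)$ for $|a|\le1$, and the same argument applies with this distribution for $W_i^*$. Its variance $2/\underline e_i$ exceeds that of $W_i$ by the factor $2\max(e_i,1-e_i)$.

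To see that the variance bound is sharp, we use a product-prior argument of a kind that is standard in survey sampling (see, e.g., \citealt{AL26}). Let $\bm a=\bm1$, and let $\tilde\theta$ be any estimator with finite variance that is unbiased for all $\bm y\in[-1,1]^{2n}$. Draw the $2n$ potential outcomes as independent uniform signs. Unbiasedness gives $\E(\tilde\theta y_i^{(1)})=\E(\theta y_i^{(1)})=1$. On $\{T_i=0\}$ the sign $y_i^{(1)}$ is independent of the data, so $\E(\tilde\theta T_iY_i)=1$. Similarly, $\E\{\tilde\theta(1-T_i)Y_i\}=-1$. Hence
\begin{align*}
\E\Big(\tilde\theta\sum_iW_iY_i\Big)=\sum_i\frac1{e_i(1-e_i)}=\E\Big(\sum_iW_iY_i\Big)^2,
\end{align*}
and the Cauchy--Schwarz inequality gives $\E\tilde\theta^2\ge\sum_i1/\{e_i(1-e_i)\}$. The data have the same distribution when $y_i^{(1)}=y_i^{(0)}$ is a single uniform sign for each $i$. In that case $\theta=0$, so this is a lower bound for the worst-case mean squared error. Combining these facts with Lemma \ref{lem} gives our main theorem.

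\begin{theorem}
\label{th1}
Let the assignments be independent with known propensity scores $e_i\in(0,1)$.
\begin{enumerate}
\item[(i)] For every rule with values in $[0,1]^n$ there is a map $\bm\omega:\{0,1\}^n\to[0,1]^n$, depending only on the rule and the propensity scores, such that $\hat\theta=\sum_i\omega_i(\bm T)W_iY_i$ satisfies
\begin{align*}
\hat\theta-\theta\ \cx\ \sum_{i=1}^nW_i^*y_i^{(J_i)}\qquad\text{for every }\bm y\in\mathbb R^{2n},
\end{align*}
with $W_i^*$ and $J_i$ as in \eqref{zeta}. In particular, \eqref{intro} holds.
\item[(ii)] For every rule with values in $[-1,1]^n$, the same domination holds with $\bm\omega\in[-1,1]^n$ and $W_i^*\sim W(\underline e_i,\underline e_i)$. The estimator is unbiased, and its mean squared error is at most $2\max_{i,h}e_i^{(h)}\,V\le2V$.
\item[(iii)] With $\bm a$ ranging over the rules in (i) and $\tilde\theta$ over all unbiased estimators,
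\begin{align*}
\max_{\bm a}\ \inf_{\tilde\theta}\ \sup_{\bm y\in[-1,1]^{2n}}\E(\tilde\theta-\theta)^2=\sum_{i=1}^n\frac1{e_i(1-e_i)},
\end{align*}
and the maximum is attained by the constant rule $\bm a=\bm1$.
\end{enumerate}
\end{theorem}
\noindent
The dominating variable does not involve the rule. When the treatment has no effect, the variable in (i) has exactly the distribution of the error of the ordinary estimator without selection. Note that $\hat\theta$ may give weight to units that were not selected. In the second example of Section \ref{sec2_2}, for instance, the constant weights $\omega_i=1/2$ already reduce the error to order $n^{1/2}$.

We turn to confidence intervals, and assume \eqref{bdd}. Given $J_i$, the variable $W_i^*y_i^{(J_i)}$ has mean zero and range at most $L/\{e_i(1-e_i)\}$. Exponential functions are convex, so Hoeffding's bound passes to $\hat\theta-\theta$ and gives
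\begin{align*}
\P(|\hat\theta-\theta|>t)\le2\exp\bigg[-\frac{2t^2}{L^2\sum_i\{e_i(1-e_i)\}^{-2}}\bigg].
\end{align*}

A sharper interval comes from hinge functions, as in \cite{Ben04}. Let $\phi$ be the standard normal density, let $z$ be its upper $\alpha/2$ point, and put $c_\alpha=2\phi(z)/\alpha$, which exceeds $z$. Suppose that $V\to\infty$. The variable $\Xi=\bm\zeta'\bm y/V^{1/2}$ has variance one and is asymptotically standard normal by Lindeberg's theorem. Therefore $\E(|\Xi|-z)_+\to2\phi(z)-\alpha z=\alpha(c_\alpha-z)$. For $z<c<c_\alpha$, Markov's inequality and Theorem \ref{th1} give
\begin{align}
\P(|\hat\theta-\theta|>cV^{1/2})\le\frac{\E(|\Xi|-z)_+}{c-z}\to\alpha\,\frac{c_\alpha-z}{c-z}.
\label{hinge}
\end{align}
The variance of $\hat V$ is at most $L^2\eta^{-2}V$, so $\hat V/V\to1$ in probability. Letting $c\uparrow c_\alpha$ completes the proof of the next statement.

\begin{theorem}
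\label{th2}
Assume \eqref{bdd}, and let $\hat\theta$ be the estimator in Theorem \ref{th1}(i). For every $n$, the interval $\hat\theta\pm L[2^{-1}\log(2/\alpha)\sum_i\{e_i(1-e_i)\}^{-2}]^{1/2}$ covers $\theta$ with probability at least $1-\alpha$. If $V\to\infty$, then for every sequence of rules with values in $[0,1]^n$,
\begin{align}
\liminf_{n\to\infty}\P(|\hat\theta-\theta|\le c_\alpha\hat V^{1/2})\ge1-\alpha .
\label{ci}
\end{align}
\end{theorem}
\noindent
Since $c_{0.05}\approx2.34$, the 95\% interval is about 19\% longer than the usual one for the whole-sample total. We do not claim that this constant is the smallest possible.

\begin{remark}
Regression adjustment needs no sample splitting. Let $p$ be fixed, let the covariates be bounded, and suppose that estimates $\hat{\bm\beta}^{(h)}$ converge in probability to some $\bm\beta^{(h)}$. The linear model need not be correct. Apply $\hat\theta$ to the fitted residuals and add $\sum_ia_i\bm x_i'(\hat{\bm\beta}^{(1)}-\hat{\bm\beta}^{(0)})$. Writing $\bm v_i=(v_i^{(1)},v_i^{(0)})'$, the error is $\sum_{i,h}v_i^{(h)}(y_i^{(h)}-\bm x_i'\hat{\bm\beta}^{(h)})$. Since $\bm v\cx\bm\zeta$, we have $\sum_iv_i^{(h)}\bm x_i=\OP(n^{1/2})$. Replacing $\hat{\bm\beta}^{(h)}$ by $\bm\beta^{(h)}$ thus changes the error by $\oP(n^{1/2})$ and the residual version of $\hat V$ by $\oP(n)$. Hence \eqref{ci} holds with residuals, provided that the corresponding $V$ is of order $n$.
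\end{remark}

\section{Computation}
\label{sec4}
The weights in Theorem \ref{th1} may depend on all $2^n$ values of the rule. In this section the rule is a black box with values in $[0,1]^n$ that can be evaluated $R$ times, the first time at the observed assignment.

\subsection{Construction from simulated assignments}
\label{sec4_1}
Let $\bm T^1=\bm T$, simulate independent copies $\bm T^2,\ldots,\bm T^R$, and run the rule on each of them. For $\bm B=(\bm b^1,\ldots,\bm b^R)\in[0,1]^{n\times R}$, compute \eqref{vdef} from $(\bm T^r,\bm a(\bm T^r),\bm b^r)$. Let $\bm G(\bm B)$ be the $R\times2n$ matrix whose $r$-th row consists of the resulting numbers $(e_i^{(h)})^{1/2}v_i^{(h)}$. We solve
\begin{align}
\mathop{\rm minimize}_{\bm B\in[0,1]^{n\times R}}\ \|\bm G(\bm B)\|_{\rm op},
\label{sdp}
\end{align}
where $\|\cdot\|_{\rm op}$ is the spectral norm. Since $\bm G$ is affine in $\bm B$, this is a semidefinite program of polynomial size. We take the solution of least Euclidean norm, call its matrix $\hat{\bm G}$, and use its $\bm b^1$ in \eqref{est}. Related programs were studied by \cite{CVV20} and \cite{BC21}. What we add is a bound on the optimal value that holds for every rule.

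Let $\tilde{\bm y}$ have entries $y_i^{(h)}/(e_i^{(h)})^{1/2}$, so that $\|\tilde{\bm y}\|_2^2=V$ and $\hat\theta-\theta=(\hat{\bm G}\tilde{\bm y})_1$. Permuting the $R$ assignments permutes the rows of $\hat{\bm G}$. The entries of $\hat{\bm G}\tilde{\bm y}$ are therefore exchangeable, and their squares sum to at most $\|\hat{\bm G}\|_{\rm op}^2V$. It follows that
\begin{align}
\E(\hat\theta-\theta)^2\le\frac VR\,\E\|\hat{\bm G}\|_{\rm op}^2,\qquad
\P\bigg\{|\hat\theta-\theta|>\|\hat{\bm G}\|_{\rm op}\Big(\frac V{\alpha R}\Big)^{1/2}\bigg\}\le\alpha .
\label{exch}
\end{align}

Now apply \eqref{all} to all $Rn$ assignment variables, with the squared spectral norm of the rescaled matrix as $\Phi$. This gives $\E\|\hat{\bm G}\|_{\rm op}^2\le\E\|\bm Z\|_{\rm op}^2$, where the rows of $\bm Z$ are independent copies of the vector with entries $(e_i^{(h)})^{1/2}W_i^*1\{J_i=h\}$. This vector has mean zero and identity covariance. It consists of independent blocks of norm at most $1/\eta$, so its sub-Gaussian norm $K$ is at most a constant multiple of $1/\eta$. For an $R\times2n$ matrix with such rows, Theorem 4.6.1 of \cite{Ver18} states that $\|\bm Z\|_{\rm op}\le R^{1/2}+CK^2\{(2n)^{1/2}+t\}$ with probability at least $1-2\exp(-t^2)$, where $C$ is an absolute constant. Integration gives
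\begin{align}
(\E\|\hat{\bm G}\|_{\rm op}^2)^{1/2}\le R^{1/2}+C_\eta n^{1/2},
\label{opb}
\end{align}
with $C_\eta$ depending only on $\eta$.

\subsection{Necessary number of evaluations}
\label{sec4_2}
Let $e_i=1/2$, and consider any procedure that evaluates the rule at $\bm T$ and at no more than $R-1$ other points. These points may be chosen adaptively using all the data. We construct a random instance as follows. Let $\bm\xi^1,\ldots,\bm\xi^R$ be uniform on $\{-1,1\}^n$, let $s$ be a uniform sign, and give each $\bm t\in\{0,1\}^n$ a uniform label $j(\bm t)\in\{1,\ldots,R\}$, all independently. Put
\begin{align*}
y_i^{(1)}=s\xi_i^1,\qquad y_i^{(0)}=0,\qquad a_i(\bm t)=(1-t_i)(1+\xi_i^{j(\bm t)})/2 .
\end{align*}

Let $\mathcal E$ be the event that $\bm T$ has label $1$ and no other evaluated point does. Each new point has a fresh label. Hence, given everything except the labels, $\mathcal E$ has probability at least $R^{-1}(1-1/R)^{R-1}\ge\exp(-1)/R$. On $\mathcal E$ we have $\theta=sN$, where $N=|\{i:T_i=0,\ \xi_i^1=1\}|$ has mean $n/4$.

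Now reverse the sign of $s$, and of $\xi_i^1$ for every treated unit. This operation preserves the joint distribution, the observed outcomes and $\bm a(\bm T)$. It also preserves $\bm a(\bm t)$ whenever $j(\bm t)\ne1$. It therefore maps $\mathcal E$ to itself, and on $\mathcal E$ it leaves the output $\tilde\theta$ of the procedure unchanged while reversing the sign of $\theta$. Consequently,
\begin{align*}
\E(\tilde\theta-\theta)^2\ge\E(N^21_{\mathcal E})\ge\frac{n^2}{44R}.
\end{align*}
In addition, if $\bm a=\bm1$ and all potential outcomes are independent uniform signs, the posterior variance of $\theta$ is $n$. Together with \eqref{exch} and \eqref{opb}, these two lower bounds establish the following.

\begin{theorem}
\label{th3}
Let $\eta\le e_i\le1-\eta$. For every rule with values in $[0,1]^n$, every $\bm y$ and every $R\ge1$, the estimator obtained from \eqref{sdp} satisfies \eqref{exch} and
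\begin{align*}
\E(\hat\theta-\theta)^2\le\{1+C_\eta(n/R)^{1/2}\}^2V .
\end{align*}
Conversely, when $e_i=1/2$, every procedure that accesses the rule only through $R$ evaluations has mean squared error at least $\max\{n,n^2/(44R)\}$ for some rule with values in $\{0,1\}^n$ and some $\bm y\in[-1,1]^{2n}$.
\end{theorem}
\noindent
The minimax mean squared error for $\theta/n$ is thus of order $1/n+1/R$. The case $R=1$ describes an analyst who reports the selected units but not the rule, and there no uniformly consistent estimator exists. This reconciles the positions of \cite{Rub08} and \cite{Fis20}: blinding alone does not protect the analysis, but blinding together with a reproducible rule does.

\section{Extension}
\label{sec5}
\subsection{Case of small subgroups and general contrasts}
\label{sec5_1}
Theorem \ref{th1} compares every target with the whole-sample total, which is crude when few units are selected. For $\bm a\ne\bm0$, define
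\begin{align*}
\rho(\bm a)=\|\bm a\|_2^2\,\ell(\bm a),\qquad \ell(\bm a)=1+\log\frac{n\|\bm a\|_\infty^2}{\|\bm a\|_2^2}\in[1,1+\log n].
\end{align*}
We will show that $\rho(\bm a(\bm T))$ bounds the order of the squared error, for rules with arbitrary real values. When $\bm a(\bm T)=\bm0$, we take $\hat\theta=0$ and read the ratios below as zero.

Let $L=1$, and consider first the treated arm, with $S=\{i:T_i=1\}$. If $\bm v\in\mathbb R^n$ agrees with $\bm a$ outside $S$, then $\sum_i(a_i-v_i)y_i^{(1)}$ is observable, and it estimates $\sum_ia_iy_i^{(1)}$ with error $-\sum_iv_iy_i^{(1)}$. Fix a positive semidefinite matrix $\bm\Sigma$ with unit diagonal, and let
\begin{align*}
D(\bm a,S)=\min\{\bm v'\bm\Sigma\bm v:\ v_i=a_i\text{ for all }i\notin S\}.
\end{align*}
Put $r=\eta/2$. Let $S_1$ and $S_2$ be independent sets, each containing every unit independently with probability $r$. Since $2r\le e_i$, they can be coupled with $S$ so that $S_1\cup S_2\subset S$. We use $S_1$ to remove most large eigenvalues of $\bm\Sigma$, and $S_2$ to deal with the rest.

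Write $\bm\Sigma=\bm F'\bm F$, where the columns $\bm f_i\in\mathbb R^n$ of $\bm F$ are unit vectors. Let $\bm\Pi$ be the projection onto the orthogonal complement of $\{\bm f_i:i\in S_1\}$, and let $\bm\Sigma_1=\bm F'\bm\Pi\bm F$. Minimizing first over the coordinates in $S_1$ gives
\begin{align}
D(\bm a,S)\le\min\{\bm v'\bm\Sigma_1\bm v:\ v_i=a_i\text{ for all }i\notin S_2\}.
\label{schur}
\end{align}
To bound the eigenvalues of $\bm\Sigma_1$, we use the method of \cite{AW02}. Let $\bm\Gamma_i=(r-\kappa1\{i\in S_1\})\bm f_i\bm f_i'$. Since $(1-r)\exp(r)<1$, we can choose $\kappa$ so large that $\E\exp(\bm\Gamma_i)\preceq\bm I$. The Golden--Thompson inequality states that $\tr\exp(\bm A+\bm B)\le\tr\{\exp(\bm A)\exp(\bm B)\}$ for symmetric matrices. Applying it $n$ times yields $\E\,\tr\exp(\sum_i\bm\Gamma_i)\le n$.

The nonzero eigenvalues $\lambda_l$ of $\bm\Sigma_1$ are those of $\bm\Pi\bm F\bm F'\bm\Pi$. The corresponding orthonormal eigenvectors $\bm z_l$ lie in the range of $\bm\Pi$, so $\bm z_l'(\sum_i\bm\Gamma_i)\bm z_l=r\lambda_l$. By Jensen's inequality, $\exp(r\lambda_l)\le\bm z_l'\exp(\sum_i\bm\Gamma_i)\bm z_l$, and hence $\E\sum_l\exp(r\lambda_l)\le n$. For $\lambda>0$, let $\bm N$ be the positive part of $\bm\Sigma_1-\lambda\bm I$. From $x_+\le\exp(x-1)$, we obtain
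\begin{align}
\bm\Sigma_1\preceq\lambda\bm I+\bm N,\qquad \E\,\tr\bm N\le nr^{-1}\exp(-r\lambda-1).
\label{trN}
\end{align}

Next, condition on $S_1$ and apply Lemma \ref{lem} to the indicators of $S_2$, with $d=1$ and $A=[-1,1]$. We take $v_i=a_i$ for $i\notin S_2$, $v_i=-b_i(1-r)/r$ for $i\in S_2$, and $g_i=\lambda(v_i^2-a_i^2/r)$. To check \eqref{one}, let $a^*$ be a maximizer when $i\notin S_2$, and reply with $b_i=a^*$ when $i\in S_2$. Then $\E v_i^2=(a^*)^2(1-r)/r\le\E a_i^2/r$, so $\E g_i\le0$. Moreover, \eqref{three} gives $v_i\cx W(r,r)$, which has variance $2/r$. We use \eqref{all} with $\Phi(\bm v)=\bm v'\bm N\bm v$ and combine it with \eqref{schur} and \eqref{trN}. The result is
\begin{align*}
\E H_\lambda\le2nr^{-2}\exp(-r\lambda-1),\qquad H_\lambda\equiv\max_{\|\bm a\|_\infty\le1}\{D(\bm a,S)-\lambda\|\bm a\|_2^2/r\}\ge0 .
\end{align*}

The ratio $D/\rho$ is invariant under scaling, so suppose that $\|\bm a\|_\infty=1$. With $j=\lfloor\ell(\bm a)\rfloor$, we have $\rho(\bm a)\ge\|\bm a\|_2^2\ge n\exp(-j)$. Taking $\lambda=2j/r$ gives $D(\bm a,S)/\rho(\bm a)\le2r^{-2}+\exp(j)H_{2j/r}/n$. Therefore
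\begin{align}
\E\sup_{\bm a\ne\bm0}\frac{D(\bm a,S)}{\rho(\bm a)}\le\frac2{r^2}\Big\{1+\sum_{j\ge1}\exp(-j-1)\Big\}\le\frac{9.8}{\eta^2}.
\label{Dbound}
\end{align}

For a given rule, apply the minimax theorem to the convex functions $\bm v(\cdot)\mapsto\E\{(\bm v'\bm\xi)^2/\rho(\bm a(\bm T))\}$, indexed by $\bm\xi\in\{-1,1\}^n$. Every distribution of $\bm\xi$ has a second-moment matrix with unit diagonal, so \eqref{Dbound} applies to every mixture. Hence a single admissible map $\bm v(\cdot)$ makes all these functions at most $10/\eta^2$. By convexity, the bound extends to $\bm\xi\in[-1,1]^n$. The control arm is treated in the same way, and the triangle inequality gives the constant $40/\eta^2$ for the difference.

The logarithm cannot be removed. Let $e_i=1/2$ and $m\le n/2$, and put $l=\min\{m,\lfloor\log_2(n/m)\rfloor\}$ and $K=\lfloor m/l\rfloor$. Form $2^lK$ disjoint blocks of $l$ units. The number of blocks without a treated unit is binomial with integer mean $K$, so it is at least $K$ with probability at least $1/2$. Consider a rule that always selects $m$ units and includes $K$ such blocks whenever they exist. Let $y_i^{(1)}$ be constant on each block, with independent uniform signs across blocks, and let all other potential outcomes be zero. When the $K$ blocks exist, the posterior variance of the selected total is at least $Kl^2\ge ml/2$. The Bayes risk for the selected average is thus at least $l/(4m)$.

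\begin{theorem}
\label{th4}
Assume \eqref{bdd}. For every rule $\bm a:\{0,1\}^n\to\mathbb R^n$ there is an estimator, linear in the observed outcomes, such that for all $\bm y$ satisfying \eqref{bdd},
\begin{align*}
\E\bigg\{\frac{(\hat\theta-\theta)^2}{\rho(\bm a(\bm T))}\bigg\}\le\frac{40L^2}{\eta^2}.
\end{align*}
In particular, the average effect on any selected set of $m$ units can be estimated with mean squared error at most $40L^2\eta^{-2}\{1+\log(n/m)\}/m$. When $e_i=1/2$ and $m\le n/2$, there is a rule selecting $m$ units for which every estimator has worst-case mean squared error at least $L^2\min\{m,\lfloor\log_2(n/m)\rfloor\}/(4m)$.
\end{theorem}
\noindent
Since the estimator $0$ has squared error at most $4L^2$, the worst-case rate is $\min\{1,\log(n/m)/m\}$. For a projection coefficient in a selected model, the standard error $\|\bm a\|_2$ of a fixed contrast is multiplied by at most a constant times $\ell(\bm a)^{1/2}$. This factor reflects the leverage of the selected contrast and not the number of models.

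\subsection{Case of conditional coverage and dependent assignment}
\label{sec5_2}
Let $\bm T$ now have any known distribution $Q$. Let $P_{\bm e}$ be the product distribution with scores $e_i$ satisfying \eqref{bdd}, and let $k=\KL(Q\|P_{\bm e})$ be the Kullback--Leibler divergence. If $Q$ is $P_{\bm e}$ conditioned on a selection event $\{\hat M(\bm T)=M\}$, then $k=-\log P_{\bm e}(\hat M=M)$, and coverage under $Q$ is conditional coverage (cf.\ \citealt{PBM21}). Complete randomization is another example, with $k={\rm O}(\log n)$.

As in sequential experiments (\citealt{BS19}), we weight by $q_i=Q(T_i=1\mid\bm T_{<i})$. Fix $\delta\in(0,1/2]$, put $p_i^{(h)}=(1-\delta)e_i^{(h)}$, and let $\mathcal I$ be the set of units with $q_i<p_i^{(1)}$ or $1-q_i<p_i^{(0)}$. The chain rule and Pinsker's inequality give
\begin{align}
\sum_{i=1}^n\E(q_i-e_i)^2\le\frac k2,\qquad\text{and hence}\qquad\E|\mathcal I|\le\frac k{2\delta^2\eta^2}.
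\label{pinsker}
\end{align}
Define $\hat\theta$ and $\bm v_i$ by \eqref{est} and \eqref{vdef}, with $q_i$ in place of $e_i$ throughout, including in $W_i$. Units in $\mathcal I$ are omitted from $\hat\theta$ and have $\bm v_i=\bm0$. For a rule with values in $[0,1]^n$, we then have
\begin{align}
|\hat\theta-\theta-\bm v'\bm y|\le2L|\mathcal I| .
\label{drop}
\end{align}

Whether $i\in\mathcal I$ is determined by $\bm T_{<i}$. For $i\notin\mathcal I$, we have $1-q_i\le1-p_i^{(1)}$ and $q_i\le1-p_i^{(0)}$. The reply \eqref{reply} can therefore be written as $\bm v_i=\sum_h(1-p_i^{(h)})c_hW_i\bm u_h$ with $c_h\in[0,1]$, and $c_hW_i\cx W(p_i^{(1)},p_i^{(0)})$ by \eqref{three}. Since $\sum_h(1-p_i^{(h)})=1+\delta$, convexity shows that \eqref{one} holds with
\begin{align*}
\bm\zeta_i=(1+\delta)W_i^*\bm u_{J_i},\qquad W_i^*\sim W(p_i^{(1)},p_i^{(0)}),\qquad\P(J_i=h)=\frac{1-p_i^{(h)}}{1+\delta}.
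\end{align*}
For $i\in\mathcal I$, it holds by Jensen's inequality. Lemma \ref{lem} thus provides $\bm b(\cdot)$ with $\bm v\cx\bm\zeta$. Here $|\bm\zeta_i'\bm y_i|\le3L/\eta$, and the variance of $\bm\zeta'\bm y$ lies between $V$ and $V(1+\delta)(1+\delta/\eta)/(1-\delta)$. By Hoeffding's bound and \eqref{drop}, the interval
\begin{align}
\hat\theta\pm\big[3L\eta^{-1}\{2n\log(2/\alpha)\}^{1/2}+2L|\mathcal I|\big]
\label{condci}
\end{align}
has coverage at least $1-\alpha$ under $Q$.

Suppose next that $k\le k_n$, where $1\le k_n={\rm o}(n^{1/2})$, and that $\liminf V/n>0$. Take $\delta=(k_n/n^{1/2})^{1/3}$. Then $|\mathcal I|=\oP(n^{1/2})$ by \eqref{pinsker}, and the variance of $\bm\zeta'\bm y$ is $V\{1+{\rm o}(1)\}$. We keep the original scores $e_i$ in $\hat V$, so that $\hat V-V=\sum_i(T_i-e_i)d_i$ for bounded constants $d_i$. The martingale $\sum_i(T_i-q_i)d_i$ is $\OP(n^{1/2})$, and the remainder is $\OP\{(nk_n)^{1/2}\}$ by \eqref{pinsker}. Hence $\hat V/V\to1$ in probability, and the argument in \eqref{hinge}, applied to $\bm v'\bm y$, gives \eqref{ci}.

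For a converse, let $e_i=1/2$ and $\bm a=\bm1$, and condition on $T_1=\cdots=T_m=1$. Changing $y_1^{(0)},\ldots,y_m^{(0)}$ from $-L$ to $L$ moves $\theta$ by $2Lm$ and leaves the data unchanged. A valid interval contains both values with probability at least $1-2\alpha$. Also, if all potential outcomes are independent and uniform on $\{-L,L\}$, the posterior distribution of $\theta$ has atoms of mass at most $n^{-1/2}$ at spacing $2L$. The length $|C|$ of a valid interval therefore satisfies $1-\alpha\le n^{-1/2}\{\E|C|/(2L)+1\}$. We summarize these findings.

\begin{theorem}
\label{th5}
Assume \eqref{bdd}. Let $\bm T$ have a known distribution $Q$ with $k=\KL(Q\|P_{\bm e})$, and let $\bm a$ be any rule with values in $[0,1]^n$.
\begin{enumerate}
\item[(i)] With $\delta=1/2$, the interval \eqref{condci} has coverage at least $1-\alpha$ and expected length at most $6L\eta^{-1}\{2n\log(2/\alpha)\}^{1/2}+8L\eta^{-2}k$.
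\item[(ii)] If $\max(k,1)\le k_n={\rm o}(n^{1/2})$ and $\liminf V/n>0$, then with $\delta=(k_n/n^{1/2})^{1/3}$, \eqref{ci} holds under $Q$ and $\hat V/V\to1$ in probability.
\item[(iii)] Let $e_i=1/2$, $\alpha<1/2$ and $0\le m\le n$. There is an event of probability $2^{-m}$ given which every interval for the whole-sample total that is valid for all $\bm y\in[-L,L]^{2n}$ has worst-case expected length at least $2L\max\{(1-2\alpha)m,\ (1-\alpha)n^{1/2}-1\}$.
\end{enumerate}
\end{theorem}
\noindent
For $\theta/n$, the worst-case length is thus of order $n^{-1/2}+k/n$. Without an outcome model, one can condition on any assignment event of probability $\exp\{-{\rm o}(n^{1/2})\}$ at no further first-order cost. Conditioning on all assignments, as \cite{NUT21} do, is the case $m=n$, in which assumptions on the outcomes are indispensable.

\subsection{Case of unknown propensity score}
\label{sec5_3}
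We return to independent assignments, now with $e_i=1/\{1+\exp(-\bm x_i'\bm\gamma)\}$ for an unknown $\bm\gamma$. For fixed targets, inference with fixed outcomes and unknown scores has been studied by \cite{HSG26}. Here the target is selected by an arbitrary rule. We also allow a known algorithm to select the covariates $\hat M(\bm T)$ of the propensity model, with $|\hat M|\le s$ for some $s\ge1$. We assume that
\begin{align}
|x_{ij}|\le1,\qquad\|\bm\gamma\|_2={\rm o}(n),\qquad s\log(np)={\rm o}(n^{1/2}),\qquad\P\{{\rm supp}(\bm\gamma)\subset\hat M\}\to1 .
\label{logit}
\end{align}
The last condition is automatic if all covariates are used.

We eliminate $\bm\gamma$ by conditioning on its sufficient statistic (\citealt{Ros84}), slightly perturbed in the spirit of \cite{BJ22}. Draw a standard normal vector $\bm Z$ of dimension $|\hat M|$, put $\bm U=\bm X_{\hat M}'\bm T+\bm Z/n$, and define
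\begin{align*}
Q_{M,\bm u}(\bm t)\propto1\{\hat M(\bm t)=M\}\exp(-n^2\|\bm u-\bm X_M'\bm t\|_2^2/2).
\end{align*}
Let $\bar q_i=Q_{\hat M,\bm U}(T_i=1)$, and let $\hat e_i$ be the point of $[\eta,1-\eta]$ nearest to $\bar q_i$. Put
\begin{align*}
\bar k_n=s\log(p+1)+(s/2)\log(1+n^4),\qquad k_n=(\bar k_nn^{1/2})^{1/2}.
\end{align*}
We construct $\hat\theta$ and $\hat V$ as in Theorem \ref{th5}(ii), with $Q=Q_{\hat M,\bm U}$ and with $\hat e_i$ in place of $e_i$. To make this measurable, we take the map $\bm b(\cdot)$ of least norm among those provided by Lemma \ref{lem}.

For the analysis, replace $\bm U$ by $\tilde{\bm U}=\bm U+\bm\gamma_{\hat M}/n^2$. This changes the joint distribution with $\bm T$ by at most $\|\bm\gamma\|_2/n={\rm o}(1)$ in total variation. If $M$ contains the support of $\bm\gamma$, the conditional probability of $\bm T=\bm t$ given $(\hat M,\tilde{\bm U})=(M,\bm u)$ is proportional to
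\begin{align*}
1\{\hat M(\bm t)=M\}\exp\big(\bm\gamma_M'\bm X_M'\bm t-n^2\|\bm u-\bm X_M'\bm t-\bm\gamma_M/n^2\|_2^2/2\big).
\end{align*}
The terms involving both $\bm\gamma$ and $\bm t$ cancel, so this distribution is exactly $Q_{M,\bm u}$.

The expected divergence of the conditional distribution from $P_{\bm e}$ is the mutual information between $\bm T$ and $(\hat M,\tilde{\bm U})$. The set $\hat M$ has at most $(p+1)^s$ values. Given $\hat M$, each coordinate of $\tilde{\bm U}$ is a signal of variance at most $n^2$ plus independent Gaussian noise of variance $n^{-2}$. The mutual information is therefore at most $\bar k_n$. Since $\bar k_n/k_n\to0$, Markov's inequality shows that, with probability tending to one, the conditional distribution is $Q=Q_{\hat M,\tilde{\bm U}}$ and satisfies $\KL(Q\|P_{\bm e})\le k_n$.

On this event, we use the identity
\begin{align*}
\KL(Q\|P_{\bm e})=\KL(Q\|P_{\bar{\bm q}})+\sum_{i=1}^n\KL\{{\rm Ber}(\bar q_i)\|{\rm Ber}(e_i)\}.
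\end{align*}
The $i$-th summand is minimized over $[\eta,1-\eta]$ at $\hat e_i$, so $\KL(Q\|P_{\hat{\bm e}})\le k_n$. Pinsker's inequality also gives $\sum_i(\hat e_i-e_i)^2\le\sum_i(\bar q_i-e_i)^2\le k_n/2$, so replacing $e_i$ by $\hat e_i$ changes $V$ by ${\rm o}(n)$. Theorem \ref{th5}(ii) holds along every sequence that satisfies its conditions, and hence uniformly on this event. Averaging over $(\hat M,\tilde{\bm U})$ proves our last result.

\begin{theorem}
\label{th6}
Let the assignments be independent and follow the logistic model with unknown $\bm\gamma$. Assume \eqref{bdd} with $\eta$ known, \eqref{logit}, and $\liminf V/n>0$. For every sequence of rules with values in $[0,1]^n$, the statistics constructed above satisfy \eqref{ci}, and $\hat V/V\to1$ in probability.
\end{theorem}
\noindent
The interval has the same asymptotic length as when the propensity scores are known. The rule may itself trim or match on estimated propensity scores, since these are functions of the assignments and covariates.

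\section{Conclusion}
\label{sec6}
Under independent assignment with known propensity scores, a known outcome-blind rule can inspect the assignments without limit. The total effect on the units it selects remains estimable, without bias and without an outcome model, within the variance bound that applies when nothing is selected. Additional costs arise when the rule can be rerun only a few times, when the selected subgroup is small, and when coverage is required conditionally. For each of these we have found the worst-case order.

Several questions remain. The program in Section \ref{sec4} nearly attains the variance bound in polynomial time, but its interval is of Chebyshev type. We do not know efficient algorithms for the weights in Theorems \ref{th1} and \ref{th4}--\ref{th6}, and we have not examined the methods numerically. We also do not know whether $c_\alpha$ can be lowered to the normal quantile, or whether the extra factor for signed rules is necessary. Finally, an outcome-based choice among a few outcome-blind rules can be handled by a Bonferroni correction in Theorem \ref{th2}, but a sharp combination with outcome-based selection such as the Lasso is open.

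\end{document}
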